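\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\bib}[1]{\par\smallskip\noindent\hangindent=3pc\hangafter=1 #1\par}

\begin{document}

\title{All the Settings at Once:\\ Sharp Gaussian Tail Bounds for the Bell--CHSH Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gill (2003a) proved a Bernstein inequality for local realist simulations of the
CHSH experiment with fair, independent settings, disclosed one trial at a time.
He asked whether such an inequality survives when each wing receives all its $n$
settings at once. We show that it does. His statistic has a sub-Gaussian upper
tail with variance parameter $5n/8$, where he obtained $3n/4$ for the sequential
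design. For the number of successful trials the parameter is $5n/16$. Both
constants are best possible for the simultaneous design. We also find the exact
exponential rate of the best attainable chance of succeeding in at least a given
fraction of the trials, for every fraction from $3/4$ to $0.988$. This range
contains every violation that quantum mechanics predicts; near fraction one our
bounds do not meet. A single batch of $2400$ trials separates local realism from
the ideal quantum experiment with both error probabilities below one in a million.

\smallskip\noindent
{\sl AMS subject classifications:} 60E15, 60F10, 81P68.
\end{abstract}

\section{Introduction}

This paper is about two computers which try to violate Bell's (1964) inequality
without talking to one another. Each is given $n$ fair coin tosses, its settings,
and must return $n$ bits, its outcomes. In the version of Clauser, Horne, Shimony
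and Holt (1969), trial $m$, with settings $x_m,y_m$ and outcomes $a_m,b_m$, is a
\emph{success} if
\begin{equation}\label{e:chsh}
a_m+b_m~=~x_my_m \pmod 2,
\end{equation}
and a \emph{failure} otherwise. Bell's inequality says that the number $L_n$ of
failures has expectation at least $n/4$. Quantum mechanics brings this down to
about $0.146\,n$. A statistician needs to know how far classical computers can
get by luck.

Gill (2003a) gave an answer for the design in which the outcomes of each trial
are handed in before the next settings are revealed. His statistic, in the
present notation, is $S_m=\sum_{i\le m}x_iy_i-L_m$. It is a supermartingale, and
he showed that
\begin{equation}\label{e:gill}
\Pr\Bigl\{\max_{m\le n}S_m\ge k\sqrt{3n/4}\Bigr\}
~\le~\exp\Bigl(-\frac{k^2/2}{1+k/\sqrt{3n}}\Bigr).
\end{equation}
If each computer sees all its settings before answering, the supermartingale
is gone. Gill asked whether an inequality of Bernstein's type still holds,
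and left even one of Chebyshev's type in doubt.

We prove that, for independent fair settings and whatever the two computers do
with them, for all $n$ and all $k\ge0$,
\begin{equation}\label{e:new}
\Pr\Bigl\{S_n\ge k\sqrt{5n/8}\Bigr\}\le e^{-k^2/2},\qquad
\Pr\Bigl\{L_n\le \tfrac n4-k\sqrt{5n/16}\Bigr\}\le e^{-k^2/2}.
\end{equation}
Neither $5/8$ nor $5/16$ can be lowered. In the sequential design the right
constant for $L_n$ is the binomial $3/16$. So early disclosure does help the
computers: it multiplies this variance parameter by exactly $5/3$.

Section 2 reviews earlier work, and Section 3 sets up a design in batches which
has the sequential and the simultaneous designs as its two extremes. Section 4
contains the new ingredient, an elementary fact about a single trial. In Section
5 we use it to remove the trials one by one. Section 6 derives (\ref{e:new}), in
a maximal form which also implies (\ref{e:gill}). In Section 7 we give matching
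strategies, and determine the exact exponential rate of the largest possible
value of $\Pr\{L_n\le\ell n\}$ for $0.0118\le\ell\le1/4$. Section 8 turns to
sample sizes and to what is left open.

\section{The simultaneous measurement loophole}

The sequential design is by now completely understood. Gill (2003b) replaced
Bernstein's inequality by Hoeffding's. The number of failures is in fact
stochastically at least binomial$(n,\frac14)$; see Barrett et al.\ (2002),
Bierhorst (2014), and Elkouss and Wehner (2016). That bound is attained, and it
remains the one to use when the trials really are sequential.

Barrett et al.\ also named the simultaneous measurement loophole, and noticed
that it breaks the binomial bound: two simultaneous trials can both succeed with
probability $10/16$ instead of $9/16$. They conjectured that large violations
nevertheless become unlikely as $n$ grows. In computer science the same problem
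is called parallel repetition, and the conjecture follows from Rao's (2011)
threshold version of the theorem of Raz (1998). Rao's bound on the chance of a
success rate $\frac34+\delta$ has an exponent of order $n\delta^3$. It therefore
gives no information until the excess number of successes is of order $n^{2/3}$,
and it does not reach the root $n$ scale of Gill's question. Ara\'ujo, Hirsch and
Quintino (2020) apply it to the CHSH experiment and arrive at tens of millions of
trials.

More precise figures concern the event that \emph{every} trial succeeds. Barak et
al.\ (2008), extending an idea of Raz (2011), gave strategies which achieve this
with probability $(\rho-o(1))^n$, where $\rho=(1+\sqrt5)/4\approx0.809$. Ambainis
(2026) states the matching upper bound $\rho^n$. We do not use his bound, and we
comment on it in Section 8. Through the generalized Chernoff inequality
(Impagliazzo and Kabanets, 2010) it would control success rates above $0.809$,
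but it says nothing about those between $3/4$ and $0.809$.

Two ideas are borrowed from this literature. From Dinur and Steurer (2014) comes
the idea of running the induction on an operator norm, tested on non-negative
functions, instead of on a probability. The strategies of Section 7 adapt those
of Raz and of Barak et al.\ so as to allow a proportion of failures.

\section{The experiment in batches}

The settings $x_1,y_1,\dots,x_n,y_n$ are independent and uniform on $\{0,1\}$. A
\emph{strategy} for $n$ simultaneous trials is a pair of arbitrary maps
$a,b:\{0,1\}^n\to\{0,1\}^n$. The left computer returns $a(x)$ and the right
computer returns $b(y)$. We write $L(x,y)$ for the number of trials which violate
(\ref{e:chsh}). The strategy may be chosen at random, independently of the
settings. This covers hidden variables, messages from a source, and private
randomization.

In a \emph{batch design} we fix $0=n_0<n_1<\dots<n_R=n$, and batch $r$ consists
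of trials $n_{r-1}+1,\dots,n_r$. By \emph{local realism} we mean that there is a
filtration $(\mathcal F_r)$ with the following properties. The settings of batch
$r$ are $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. The
outcomes of batch $r$ are obtained by applying an $\mathcal F_{r-1}$-measurable
strategy to these settings. Thus the computers have unlimited memory, and may
confer freely between batches. The sequential design has $R=n$ and the
simultaneous design has $R=1$.

Let $L_m$ be the number of failures in the first $m$ trials, and let
$S_m=\sum_{i\le m}x_iy_i-L_m$. A trial with $a_i\ne b_i$ contributes $+1$ to
$S_m$ if $x_i=y_i=1$, and $-1$ for the other three pairs of settings. A trial
with $a_i=b_i$ contributes nothing. After flipping the outcomes in one wing and
relabelling the settings, $S_n$ is therefore the combination
$N_{12}-N_{11}-N_{21}-N_{22}$ of coincidence counts in Gill (2003a).

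We shall bound the generating function $\E\,\theta^{L_n}$. It is convenient to
parametrize $\theta\in[0,1]$ by $z\in[(\sqrt5-1)/2,\,1]$, and to put
\begin{equation}\label{e:param}
\theta=1+z-\frac1z,\qquad
\mu(\theta)=\frac{1+z}2=\frac{1+\theta+\sqrt{4+(1-\theta)^2}}4 .
\end{equation}
Here $\theta$ increases with $z$. Let $z_0\approx0.6369$ be the real root of
$z+z^3+z^5=1$, and let $\theta_0\approx0.0667$ be the corresponding value of
$\theta$. Note that $\theta_0<e^{-2}$. Logarithms are natural.

\section{One trial on an octagon}

We use a familiar picture of a single trial. Represent a left setting and outcome
$(x,a)$ by the even point $2x+4a$ of $\mathbb Z_8$, and a right setting and
outcome $(y,b)$ by the odd point $1-2y+4b$. The difference of these points is
$2x+2y-1+4(a-b)$, which is $\pm1$ modulo $8$ exactly when $a+b=xy$ modulo $2$.
So a trial succeeds if and only if the two points are neighbours on the octagon.

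A \emph{table} for one wing assigns an outcome to each of its two settings. A
left table selects one of the points $0,4$ and one of the points $2,6$, so it is
a pair $\{j-1,j+1\}$ with $j$ odd. A right table is such a pair with $j$ even. We
name each table by its midpoint $j\in\mathbb Z_8$. Once the table is known,
choosing a setting is the same as choosing a sign $s=\pm1$, which leads to the
point $j+s$.

In the next lemma it is the tables which choose the settings. A \emph{profile}
$\omega$ gives each table $j$ a sign $s_j(\omega)$ and an amplitude
$\phi_j(\omega)\ge0$.

\begin{lemma}\label{l:oct}
Let $z_0\le z\le1$, and let $\theta$ be given by (\ref{e:param}). There is a
finite family of profiles $\omega$, with weights $w(\omega)\ge0$, such that for
every table $j$ and sign $s$,
\begin{equation}\label{e:norm}
\sum_\omega w(\omega)\,\phi_j(\omega)^2\,1\{s_j(\omega)=s\}~=~1+z,
\end{equation}
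and such that for all tables $j,j'$ in opposite wings and all signs $s,t$,
\begin{multline}\label{e:cover}
\sum_\omega w(\omega)\,\phi_j(\omega)\phi_{j'}(\omega)\,
1\{s_j(\omega)=s,\ s_{j'}(\omega)=t\}\\
\ge~\begin{cases}1&\text{if $j+s$ and $j'+t$ are neighbours,}\\
\theta&\text{otherwise.}\end{cases}
\end{multline}
\end{lemma}

\begin{proof}
Consider these two profiles.
\[
\begin{array}{ll|cccccccc}
&j&0&1&2&3&4&5&6&7\\ \hline
\text{first}&s_j&+&+&+&+&-&-&-&-\\
&\phi_j&z^3&z^2&z&1&1&z&z^2&z^3\\ \hline
\text{second}&s_j&+&+&+&-&-&+&-&-\\
&\phi_j&z^2&z&1&1&z&z&z&z^2
\end{array}
\]
Put
\[
p=\frac{1-z}{z^3(1+z^2)} .
\]
The assumption $z_0\le z\le1$ gives $0\le p\le1$. Our family consists of the
eight rotations of the first profile, each with weight $p$, and the eight
rotations of the second, each with weight $(1-p)/(1+z^2)$.

Condition (\ref{e:cover}) is symmetric in $(j,s)$ and $(j',t)$, so we may assume
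$j'=j+d$ with $d=1$ or $d=3$. The two points then differ by $d+t-s$. For $d=1$
they are neighbours unless $(s,t)=(-,+)$. For $d=3$ they are neighbours only if
$(s,t)=(+,-)$.

Summing over the rotations of a profile, with $j$ fixed, is the same as summing
over $j$ with the profile fixed. We therefore need
$\sum_j\phi_j^2\,1\{s_j=s\}$ and
$\sum_j\phi_j\phi_{j+d}\,1\{s_j=s,\,s_{j+d}=t\}$ for the two profiles displayed.
They are as follows; where a row names two cases, the entries apply to each of
them separately.
\[
\begin{array}{cl|c|c|c}
&&\text{first}&\text{second}&\text{target}\\ \hline
\text{(i)}&\text{squares, $s=+$ or $-$}&(1+z^2)(1+z^4)&(1+z^2)^2&1+z\\
\text{(ii)}&d=1,\ (+,-)&1&1+z^2&1\\
\text{(iii)}&d=1,\ (+,+)\text{ or }(-,-)&z+z^3+z^5&z(1+z^2)&1\\
\text{(iv)}&d=1,\ (-,+)&z^6&z^2(1+z^2)&\theta\\
\text{(v)}&d=3,\ (+,+)\text{ or }(-,-)&z^3&z(1+z^2)&\theta\\
\text{(vi)}&d=3,\ (-,+)&3z^4&2z^2&\theta\\
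\text{(vii)}&d=3,\ (+,-)&3z^2&2z^2&1
\end{array}
\]
In each row, add $p$ times the first entry to $(1-p)/(1+z^2)$ times the second.
Rows (i) to (iv) meet their targets exactly:
\begin{align*}
(1+z^2)(1+pz^4)&=1+z^2+z(1-z)=1+z,\\
p+(1-p)&=1,\\
z+pz^3(1+z^2)&=1,\\
z^2-pz^2(1-z^4)&=z^2-(1-z)(1-z^2)/z=\theta .
\end{align*}
Since $z\le1$, both entries in rows (v) and (vi) are at least as large as the
corresponding entries in row (iv), so these rows give at least $\theta$. Row
(vii) exceeds $1$ by
\[
\frac{pz^2(1+3z^2)-(1-z^2)}{1+z^2}
=\frac{(1-z)\bigl(1+3z^2-z-z^2-z^3-z^4\bigr)}{z(1+z^2)^2},
\]
which is non-negative because $z\le1$ and $z^4\le z^3\le z^2$.
\end{proof}

\section{Why a trial can be removed}

The difficulty with simultaneous trials is that the last setting may influence
all the other outcomes. But suppose that each computer chooses its own last
setting, as a function of its other settings. What it then does in the first
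$n-1$ trials is again a strategy. Lemma \ref{l:oct} allows us to replace the true
last trial by a weighted sum of such choices. The amplitudes have to be carried
along, so we prove a statement about arbitrary weightings of the settings. Write
$\|f\|^2=\sum_xf(x)^2$.

\begin{proposition}\label{p:main}
Let $\theta_0\le\theta\le1$. For every $n\ge0$, every strategy for $n$
simultaneous trials, and all $f,g:\{0,1\}^n\to[0,\infty)$,
\begin{equation}\label{e:op}
\sum_{x,y}f(x)\,g(y)\,\theta^{L(x,y)}~\le~(1+z)^n\,\|f\|\,\|g\| .
\end{equation}
In particular,
\begin{equation}\label{e:pgf}
\E\,\theta^{L_n}~\le~\mu(\theta)^n .
\end{equation}
\end{proposition}

\begin{proof}
For $n=0$, (\ref{e:op}) is an equality. Suppose that it holds for $n-1$, and fix
a strategy $(a,b)$ for $n$ trials.

Let $\xi\in\{0,1\}^{n-1}$ stand for the first $n-1$ left settings. The two
outcomes $a_n(\xi,0)$ and $a_n(\xi,1)$ form a left table $j(\xi)$. For a sign
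$s$, let $\xi^s\in\{0,1\}^n$ be the extension of $\xi$ whose last setting and last
outcome are represented by the point $j(\xi)+s$. Then $\xi^+$ and $\xi^-$ are the
two extensions of $\xi$, in some order. Define $j'(\eta)$ and $\eta^t$ in the same
way on the right. At settings $(\xi^s,\eta^t)$, the last trial succeeds exactly
when $j(\xi)+s$ and $j'(\eta)+t$ are neighbours.

For a profile $\omega$ of Lemma \ref{l:oct}, let $\xi^\omega$ be $\xi^s$ with
$s=s_{j(\xi)}(\omega)$, and let $\eta^\omega$ be $\eta^t$ with
$t=s_{j'(\eta)}(\omega)$. Put
\[
f_\omega(\xi)=\phi_{j(\xi)}(\omega)\,f(\xi^\omega),\qquad
g_\omega(\eta)=\phi_{j'(\eta)}(\omega)\,g(\eta^\omega).
\]
For fixed $\omega$, the first $n-1$ coordinates of $a(\xi^\omega)$ depend on $\xi$
alone, and those of $b(\eta^\omega)$ on $\eta$ alone. They form a strategy for
$n-1$ trials. Its number of failures, $L_\omega(\xi,\eta)$, is the number of
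failures of $(a,b)$ in the first $n-1$ trials at settings
$(\xi^\omega,\eta^\omega)$.

Write the left side of (\ref{e:op}) as a sum over $\xi,\eta,s,t$. The last trial
contributes to each term a factor $1$ or $\theta$, which we bound by the left side
of (\ref{e:cover}) with $j=j(\xi)$ and $j'=j'(\eta)$. All other factors are
non-negative. Summing over $s$ and $t$, and then using the induction hypothesis,
we get
\begin{align*}
\sum_{x,y}f(x)g(y)\theta^{L(x,y)}
&\le\sum_\omega w(\omega)\sum_{\xi,\eta}
f_\omega(\xi)g_\omega(\eta)\theta^{L_\omega(\xi,\eta)}\\
&\le(1+z)^{n-1}\sum_\omega w(\omega)\,\|f_\omega\|\,\|g_\omega\| .
\end{align*}
By (\ref{e:norm}),
\[
\sum_\omega w(\omega)\|f_\omega\|^2
=\sum_{\xi,s}f(\xi^s)^2\sum_\omega w(\omega)\phi_{j(\xi)}(\omega)^2
1\{s_{j(\xi)}(\omega)=s\}=(1+z)\|f\|^2,
\]
and likewise for $g$. The Cauchy--Schwarz inequality now gives
$\sum_\omega w(\omega)\|f_\omega\|\|g_\omega\|\le(1+z)\|f\|\|g\|$, which completes
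the induction. For (\ref{e:pgf}), take $f=g=1$ and divide by $4^n$.
\end{proof}

\section{Gaussian tails}

\begin{theorem}\label{t:gauss}
Consider any batch design with independent fair settings. Under local realism,
for every $k\ge0$,
\begin{align}
\Pr\Bigl\{\max_{r\le R}\bigl(\tfrac14n_r-L_{n_r}\bigr)\ge k\sqrt{5n/16}\Bigr\}
&~\le~e^{-k^2/2},\label{e:tailL}\\
\Pr\Bigl\{\max_{r\le R}S_{n_r}\ge k\sqrt{5n/8}\Bigr\}
&~\le~e^{-k^2/2}.\label{e:tailS}
\end{align}
\end{theorem}

With one batch this is (\ref{e:new}). With $n$ batches, (\ref{e:tailS}) implies
(\ref{e:gill}).

\begin{proof}
We first show that for a fixed strategy for $n$ simultaneous trials, and every
$\lambda\ge0$,
\begin{equation}\label{e:mgf}
\E\,e^{\lambda(n/4-L_n)}\le e^{5\lambda^2n/32},\qquad
\E\,e^{\lambda S_n}\le e^{5\lambda^2n/16}.
\end{equation}

Suppose that $\lambda\ge2$. The first bound holds because $L_n\ge0$ and
$\lambda/4\le5\lambda^2/32$. For the second, use $S_n\le\sum_ix_iy_i$ and
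$(3+e^\lambda)/4\le e^{\lambda-1}\le e^{\lambda^2/4}$.

Now let $0\le\lambda\le2$. Then $\theta=e^{-\lambda}\ge\theta_0$, so
(\ref{e:pgf}) applies. Since $\sqrt{4+u}\le2+u/4$ for $u\ge0$,
\begin{equation}\label{e:mubound}
\mu(\theta)\le\frac{3+\theta}4+\frac{(1-\theta)^2}{16}
=\frac{13+2\theta+\theta^2}{16}.
\end{equation}
Call the logarithm of the last expression $h(\lambda)$. Then $h(0)=0$,
$h'(0)=-\frac14$, and
\[
h''(\lambda)=\frac{26\theta+52\theta^2+2\theta^3}{(13+2\theta+\theta^2)^2}
\le\frac{80\,\theta}{256\sqrt\theta}\le\frac5{16},
\]
where we used the arithmetic--geometric mean inequality
$13+2\theta+\theta^2\ge16\,\theta^{1/4}$. Hence
$h(\lambda)\le-\lambda/4+5\lambda^2/32$, which gives the first bound in
(\ref{e:mgf}).

For the second, write
$e^{\lambda S_n}=\theta^{L_n}\prod_i\bigl(1+(e^\lambda-1)x_iy_i\bigr)$ and expand
the product:
\[
\E\,e^{\lambda S_n}=\sum_{A\subseteq\{1,\dots,n\}}
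\Bigl(\frac{e^\lambda-1}4\Bigr)^{|A|}
\E\bigl(\theta^{L_n}\bigm|x_i=y_i=1\text{ for all }i\in A\bigr).
\]
Fixing the settings in $A$ leaves a strategy for the other $n-|A|$ trials, and
ignoring the failures in $A$ can only increase $\theta^{L_n}$. So the conditional
expectation is at most $\mu(\theta)^{n-|A|}$. The sum is then at most the $n$th
power of
\[
\mu(\theta)+\frac{e^\lambda-1}4
\le\cosh^2\frac\lambda2+\frac{(1-\theta)^2}{16}
\le e^{\lambda^2/4}+\frac{\lambda^2}{16}\le e^{5\lambda^2/16},
\]
where the first step is (\ref{e:mubound}). This proves (\ref{e:mgf}).

Finally, let $(T_m,\sigma^2)$ be either $(m/4-L_m,\,5/16)$ or $(S_m,\,5/8)$.
Apply (\ref{e:mgf}) to batch $r$, conditionally on $\mathcal F_{r-1}$. It follows
that $\exp(\lambda T_{n_r}-\lambda^2\sigma^2n_r/2)$, $r=0,\dots,R$, is a
non-negative supermartingale starting at $1$. By the maximal inequality for such
processes,
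\[
\Pr\bigl\{\max_rT_{n_r}\ge k\sigma\sqrt n\bigr\}
\le\exp\bigl(-\lambda k\sigma\sqrt n+\lambda^2\sigma^2n/2\bigr).
\]
Take $\lambda=k/(\sigma\sqrt n)$.
\end{proof}

\section{What the computers can achieve}

We now take the side of the computers, in a single batch. Given a bit $c$, they
can play one trial by the rule $a=cx$, $b=(1-c)y$. This fails exactly when
$(x,y)=(c,1-c)$. A word in $\{0,1\}^n$ thus specifies a way of playing all the
trials. The computers will share a long list of such words, and each will pick
the first word which suits its own settings, in the hope that the other picks the
same one.

For a probability distribution $Q$ of a triple of bits $(c,x,y)$, with $H$
denoting entropy under $Q$, put
\[
J(Q)=2\log2-H(c,x,y)+\max\{H(c\mid x),H(c\mid y)\}.
\]

\begin{lemma}\label{l:code}
Suppose that all the probabilities of $Q$ are multiples of $1/n$. There is a
random strategy for $n$ simultaneous trials such that, with probability at least
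$\frac18(n+1)^{-8}e^{-nJ(Q)}$,
\[
L_n=n\,Q\{x=c,\ y=1-c\}\quad\text{and}\quad\sum_ix_iy_i=n\,Q\{x=y=1\}.
\]
\end{lemma}

\begin{proof}
Say that a word \emph{fits} the left settings if its joint empirical distribution
with them is the $(c,x)$ marginal of $Q$, and similarly on the right. We use two
standard counts (Csisz\'ar and K\"orner, 2011, Chapter 2). At least
$(n+1)^{-8}e^{nH(c,x,y)}$ triples of words have empirical distribution $Q$. At
most $e^{nH(c\mid x)}$ words fit any given left settings, and at most
$e^{nH(c\mid y)}$ fit any given right settings. So a uniformly random word fits
given settings in one wing with probability at most
\[
\pi=2^{-n}\exp\bigl(n\max\{H(c\mid x),H(c\mid y)\}\bigr).
\]

Let the list consist of $N=\lceil1/(4\pi)\rceil$ independent uniform words. Each
computer plays the first word that fits its settings, or the first word on the
list if none fits. Let $B_i$ be the event that the $i$th word and the two strings
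of settings have empirical distribution $Q$, and that no earlier word fits in
either wing. These events are disjoint. On $B_i$ both computers play the $i$th
word, so the two counts are as claimed. The earlier words are independent of the
$i$th word and of the settings, and $2(i-1)\pi\le\frac12$ for $i\le N$. Therefore
\[
\Pr(B_i)\ge\tfrac12(n+1)^{-8}\,8^{-n}e^{nH(c,x,y)} .
\]
Sum over $i$ and use $N\ge1/(4\pi)$.
\end{proof}

With $z$ and $\theta$ as in (\ref{e:param}), define
\begin{equation}\label{e:rate}
\ell=\frac{\theta z^2}{(1+z)(1+z^2)},\qquad
I(\ell)=\ell\log\theta-\log\mu(\theta),
\end{equation}
where $0\log0=0$. Each of $\theta$, $z/(1+z)$ and $z/(1+z^2)$ increases with $z$
in our range. Hence $\ell$ increases continuously from $0$ to $\frac14$, and
(\ref{e:rate}) defines a function $I$ on $[0,\frac14]$. Let
$\ell_0\approx0.01177$ be the value of $\ell$ at $z_0$.

\begin{theorem}\label{t:rate}
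Consider $n$ simultaneous trials with independent fair settings, and let
$V_n(\ell)$ be the maximum of $\Pr\{L_n\le\ell n\}$ over all strategies.

\smallskip\noindent
{\rm(a)} If $\ell_0\le\ell\le\frac14$, then $V_n(\ell)\le e^{-nI(\ell)}$ for every
$n$, and
\[
\lim_{n\to\infty}\frac1n\log V_n(\ell)=-I(\ell).
\]
{\rm(b)} If $0\le\ell<\ell_0$, then
$e^{-nI(\ell)-o(n)}\le V_n(\ell)\le\bigl(\theta_0^{-\ell}\mu(\theta_0)\bigr)^n$.

\smallskip\noindent
{\rm(c)} Let $(T_n,\sigma^2)$ be $(n/4-L_n,\,5/16)$ or $(S_n,\,5/8)$. Then, with
the maximum taken over strategies,
\[
\liminf_{n\to\infty}\frac1n\log\max\Pr\{T_n\ge\delta n\}
\ge-\frac{\delta^2}{2\sigma^2}-O(\delta^3)\qquad\text{as }\delta\downarrow0 .
\]
\end{theorem}

By (c), neither constant in Theorem \ref{t:gauss} can be reduced. This remains so
if one allows a constant factor in front of the bound, and a correction term in
the exponent like the one in (\ref{e:gill}).

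\begin{proof}
Markov's inequality and (\ref{e:pgf}) give
\begin{equation}\label{e:chernoff}
V_n(\ell)\le\bigl(\theta^{-\ell}\mu(\theta)\bigr)^n
\qquad\text{for all }\theta\in[\theta_0,1].
\end{equation}
For the upper bound in (a), take the $\theta$ which corresponds to $\ell$ in
(\ref{e:rate}). For the one in (b), take $\theta_0$.

For the lower bounds, fix $\ell\in[0,\frac14]$ and the corresponding $z$ and
$\theta$. Let $c$ be a fair bit. Independently of $c$, let the bits
$u=1\{x=c\}$ and $v=1\{y=1-c\}$ have joint distribution
\[
q(u,v)=\frac{z^{u+v}\,\theta^{uv}}{(1+z)(1+z^2)} ,
\]
with $0^0=1$. From $1+\theta z=z(1+z)$ we see that $q$ has marginals
$z^{2u}/(1+z^2)$, so that it is a probability distribution, and that its
conditional probabilities are $q(v\mid u)=z^{v-u}\theta^{uv}/(1+z)$. This defines
$Q$. Its failure probability is $q(1,1)=\ell$. As $u$ and $v$ have the same mean,
\[
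H(v\mid u)=\log(1+z)-\ell\log\theta .
\]
Under $Q$ both $x$ and $y$ are fair bits, so $H(c\mid x)=H(c\mid y)=H(u)$. Also
$H(c,x,y)=\log2+H(u,v)$. Hence $J(Q)=\log2-H(v\mid u)=I(\ell)$. Round the
probabilities of $Q$ down to multiples of $1/n$, and put the remaining mass on a
triple which is not a failure. The resulting $Q_n$ has failure probability at most
$\ell$, and $J(Q_n)\to J(Q)$ by continuity. Lemma \ref{l:code} gives
$V_n(\ell)\ge e^{-nI(\ell)-o(n)}$, since a random strategy cannot do better than
the best fixed one. This proves (a) and (b).

For (c), write $\bar c=2c-1$, $\bar x=2x-1$ and $\bar y=2y-1$. Let $\kappa=0$ for
the statistic $n/4-L_n$ and $\kappa=1$ for $S_n$. The indicator of failure is
$\frac14(1+\bar c\bar x)(1-\bar c\bar y)$, so one trial contributes to $T_n$ the
amount
\[
\tfrac14\bigl\{\kappa(\bar x+\bar y)+(1+\kappa)\bar x\bar y
-\bar c\bar x+\bar c\bar y\bigr\}.
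\]
For small $\varepsilon>0$ take
\[
Q(c,x,y)=\tfrac18\Bigl(1+\varepsilon\bigl\{\kappa(\bar x+\bar y)
+(1+\kappa)\bar x\bar y-2\bar c\bar x+2\bar c\bar y\bigr\}\Bigr).
\]
Distinct products of the three signs are orthonormal under the uniform
distribution. Put $D=2\kappa^2+(1+\kappa)^2+4$, which equals $16\sigma^2$ in both
cases. The mean contribution of a trial under $Q$ is $D\varepsilon/4$. Expanding
the entropies to second order gives
\begin{align*}
H(c,x,y)&=3\log2-\tfrac12(D+4)\varepsilon^2+O(\varepsilon^3),\\
H(c\mid x)&=\log2-2\varepsilon^2+O(\varepsilon^3),
\end{align*}
and $H(c\mid y)$ has the same expansion as $H(c\mid x)$. Thus
$J(Q)=D\varepsilon^2/2+O(\varepsilon^3)$. Choose $\varepsilon$ with
$D\varepsilon/4=\delta+\delta^2$, so that
$J(Q)=\delta^2/(2\sigma^2)+O(\delta^3)$. For large $n$ the rounded distribution
$Q_n$ has mean contribution at least $\delta$, and Lemma \ref{l:code} finishes
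the proof.
\end{proof}

There is an easy way to remember these results. The number $2\mu(\theta)$ is the
largest eigenvalue of
$\bigl(\begin{smallmatrix}1&1\\1&\theta\end{smallmatrix}\bigr)$, the transfer
matrix for counting the places where a head follows a head in a single row of
coin tosses. That count has mean $1/4$ and asymptotic variance $5/16$ per toss.
Counting double heads in disjoint pairs of tosses gives the sequential bound.
Letting the pairs overlap gives the simultaneous one.

\section{The bet, and what is left}

Gill (2003a) designed a bet with $25\,000$ sequential trials and critical value
$n/20$ for $S_n$. By (\ref{e:tailS}), if all the settings were sent out at once,
classical computers would still reach that value with probability at most
$e^{-50}$.

A much smaller experiment is enough. Send each computer one file of $2400$
settings, collect one file of outcomes from each, and let the computers win if
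there are at most $450$ failures. By (\ref{e:chernoff}) with $\theta=0.8$, they
win with probability less than $10^{-7}$. The ideal quantum experiment has
independent failures of probability $(2-\sqrt2)/4$. By the usual binomial Chernoff
bound, it loses with probability less than $3\times10^{-7}$. For another
comparison, Ara\'ujo et al.\ (2020) ask for significance $10^{-5}$ at a success
rate $0.01$ below the quantum value, and obtain $67\,683\,296$ simultaneous trials
from Rao's bound. By (\ref{e:tailL}), $823$ suffice.

Theorem \ref{t:rate} also tells us what the convenience costs. At the quantum
failure rate, $I(\ell)\approx0.0202$, while the binomial exponent is about
$0.0321$. For very small significance levels, a test based on the number of
failures therefore needs about $1.6$ times as many trials as in the sequential
design.

We have not determined the rate for $\ell<\ell_0$. Below $z_0$ the weight of the
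second profile in Lemma \ref{l:oct} becomes negative, and the proof stops. At
$\ell=0$, Theorem \ref{t:rate}(b) gives $V_n(0)\le0.8185^n$, against the lower
bound $(\rho-o(1))^n$ of Barak et al.\ (2008). The upper bound $\rho^n$ stated by
Ambainis (2026) would close the gap at that one point. His derivation applies the
multiplicativity theorem of Dinur and Steurer (2014) to a bilinear relaxation of
the game. They state that theorem for a different relaxation, based on collision
probabilities, whose value for the CHSH game is at least $\sqrt3/2$, and we have
not been able to deduce the one version from the other. An extension of
Proposition \ref{p:main} to $0\le\theta<\theta_0$ would give his bound and the
rest of the rate function together.

\bigskip
\begin{center}REFERENCES\end{center}
\raggedright

\bib{Ambainis, A. (2026). Optimal bounds on the classical value of the repeated
CHSH game. {\tt arXiv:2608.16439}}

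\bib{Ara\'ujo, M., Hirsch, F. and Quintino, M.T. (2020). Bell nonlocality with a
single shot. {\it Quantum\/} {\bf 4}, 353.}

\bib{Barak, B., Hardt, M., Haviv, I., Rao, A., Regev, O. and Steurer, D. (2008).
Rounding parallel repetitions of unique games. {\it Proc.\ 49th IEEE Symp.\
Foundations of Computer Science}, 374--383.}

\bib{Barrett, J., Collins, D., Hardy, L., Kent, A. and Popescu, S. (2002). Quantum
nonlocality, Bell inequalities and the memory loophole. {\it Phys.\ Rev.\ A\/}
{\bf 66}, 042111.}

\bib{Bell, J.S. (1964). On the Einstein Podolsky Rosen paradox. {\it Physics\/}
{\bf 1}, 195--200.}

\bib{Bierhorst, P. (2014). A rigorous analysis of the
Clauser--Horne--Shimony--Holt inequality experiment when trials need not be
independent. {\it Found.\ Phys.\/} {\bf 44}, 736--761.}

\bib{Clauser, J.F., Horne, M.A., Shimony, A. and Holt, R.A. (1969). Proposed
experiment to test local hidden-variable theories. {\it Phys.\ Rev.\ Letters\/}
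{\bf 23}, 880--884.}

\bib{Csisz\'ar, I. and K\"orner, J. (2011). {\it Information Theory: Coding
Theorems for Discrete Memoryless Systems}, second edition. Cambridge University
Press.}

\bib{Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition.
{\it Proc.\ 46th ACM Symp.\ Theory of Computing}, 624--633. {\tt arXiv:1305.1979}}

\bib{Elkouss, D. and Wehner, S. (2016). (Nearly) optimal P values for all Bell
inequalities. {\it npj Quantum Information\/} {\bf 2}, 16026.}

\bib{Gill, R.D. (2003a). Accardi contra Bell (cum mundi): the impossible coupling.
{\it IMS Lecture Notes--Monograph Series\/} {\bf 42}, 133--154.
{\tt arXiv:quant-ph/0110137}}

\bib{Gill, R.D. (2003b). Time, finite statistics, and Bell's fifth position. In
{\it Foundations of Probability and Physics 2}, V\"axj\"o University Press.
{\tt arXiv:quant-ph/0301059}}

\bib{Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration
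bounds. {\it Proc.\ APPROX--RANDOM 2010}, 617--631.}

\bib{Rao, A. (2011). Parallel repetition in projection games and a concentration
bound. {\it SIAM J. Comput.\/} {\bf 40}, 1871--1891.}

\bib{Raz, R. (1998). A parallel repetition theorem. {\it SIAM J. Comput.\/}
{\bf 27}, 763--803.}

\bib{Raz, R. (2011). A counterexample to strong parallel repetition. {\it SIAM J.
Comput.\/} {\bf 40}, 771--777.}

\end{document}
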